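# Federated Learning with Optimal Upcycling: One Broadcast Corrects One Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated learning (FL) methods keep the clients' training rule fixed and change only what the server does with the results. `Upcycled-FL` (Yin et al., 2023), for example, reads gradients off the local models of `FedProx` and reuses them in a data-free update. We ask how much *any* strategy of this kind can achieve. The server may be randomized, remember every individual reply, and broadcast any model. We consider $N$ clients with $L$-smooth, $B$-dissimilar losses, proximal parameter $\mu\ge2L$, initial gap $\Delta$, and $K$ random active clients per round. Once $LB/\mu$ exceeds a universal constant, the optimal number of rounds needed to reach a small gradient norm $\epsilon$ is
$$\Theta\Big(\frac NK\,\min\Big\{\frac{LB}{\mu},\sqrt N\Big\}\,\frac{L\Delta}{\epsilon^2}\Big).$$
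When $LB/\mu$ is small, a number of rounds independent of $N$ suffices. Thus the server alone can remove client drift, but in the worst case each broadcast corrects only one client. Under full participation, the cost for deterministic servers jumps from $\Theta(L\Delta/\epsilon^2)$ to $\Theta(NL\Delta/\epsilon^2)$. We also treat additive heterogeneity and strongly convex losses.

## 1 Introduction

In federated learning, a server repeatedly broadcasts a model, and clients improve it on their own data. Each such round costs computation and communication, and exposes another function of the data. Computation on results that the server already holds needs no further access to the data. It is therefore attractive to move as much work as possible to the server.

Yin et al. (2023) pursue this idea in `Upcycled-FL`. The optimality condition of a `FedProx` update reveals the client's gradient at its new local model, and they use this gradient to take a second step at the server. Their convergence theorem needs $\mu=\Omega(LB^2)$ when $\mu\ge2L$, so that local models stay close to the broadcast. For smaller $\mu$, the revealed gradients are evaluated at scattered points, and their average can be badly biased. This is *client drift*.

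A server can do much more than extrapolate, which leads to our question. *If the clients run `FedProx` unchanged, how many data-dependent rounds does the best possible server need?*

Our contributions are as follows.

- We propose `Probe-FL` (Algorithm 1), which removes client drift through the choice of broadcasts alone. It converges for every $\mu\ge2L$, $B$ and $K$ (Theorem 5.3).
- We prove that no server does better by more than a constant factor when the drift is large, or when all clients participate (Theorem 6.1, Corollary 6.2).
- We show that deterministic servers can be slower than randomized ones by a factor of order $N$ (Corollary 6.2).
- We show that drift remains expensive for strongly convex losses with condition number 3 (Theorem 6.3).

## 2 Related Work

**Server-side strategies.** `FedProx` and $B$-dissimilarity are due to Li et al. (2020). Li et al. (2024) and Anyszka et al. (2024) analyze server extrapolation, mainly for convex losses with a common minimizer. Yuan and Li (2022) avoid dissimilarity assumptions by letting the proximal parameter grow with the number of rounds. Gu et al. (2021) store each client's latest reply, a device we also use. These works analyze particular servers. We fix $\mu$ and optimize over all servers.

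**Client drift.** Pathak and Wainwright (2020) show that `FedProx` has incorrect fixed points. Wang (2026) gives a sharp bound on this bias for a fixed aggregation rule, excluding persistent state and sampling. Standard remedies, such as `FedSplit` (Pathak and Wainwright, 2020) and `Scaffold` (Karimireddy et al., 2020), give each client its own correction. Our results measure the cost of doing without such corrections.

**Oracle complexity.** Our lower bound uses the hidden chains of Carmon et al. (2020). Woodworth and Srebro (2016) separate deterministic from randomized methods for convex finite sums with proximal oracles. For nonconvex finite sums, Fang et al. (2018) obtain the rate $\sqrt N L\Delta/\epsilon^2$, and Peng et al. (2026) prove it optimal under individual smoothness. Our way of spreading a hidden direction over many clients is in the spirit of their "dense weak hiding".

These finite-sum bounds count queries to single components, whereas one of our rounds can return $N$ answers. The new step in the lower bound is to make all but one answer uninformative, without violating dissimilarity. The upper bound uses recursive gradient estimation (Fang et al., 2018) and multilevel Monte Carlo (Giles, 2008).

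## 3 Problem Formulation

There are $N\ge2$ equally weighted clients with losses $F_i:\mathbb R^d\to\mathbb R$. Write $\mathbb E_i$ for the average over clients, and let $f=\mathbb E_iF_i$.

**Assumption 3.1.** Each $\nabla F_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and for some $B\ge1$ and $\zeta\ge0$,
$$\sigma(\omega)^2:=\mathbb E_i\|\nabla F_i(\omega)\|^2\le B^2\|\nabla f(\omega)\|^2+\zeta^2\qquad\text{for all }\omega.$$

The case $\zeta=0$ is the $B$-dissimilarity used by Yin et al. We fix $\mu\ge2L$. Given a broadcast $z$, client $i$ computes
$$P_i(z)=\arg\min_\omega\ F_i(\omega)+\tfrac\mu2\|\omega-z\|^2 .$$
The objective is strongly convex, so $P_i(z)$ is the unique $y$ with
$$z=y+\nabla F_i(y)/\mu. \tag{1}$$

**Definition 3.2 (Upcycling server).** In each round, the server broadcasts a point $z$. A uniformly random set of $K$ clients, independent of the past, then becomes active, and the server receives $(i,P_i(z))$ from each. The server knows the problem parameters. Its broadcasts, stopping time and output $\widehat\omega$ may be arbitrary measurable functions of past replies and its own randomness.

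Let $M^*$ be the infimum of all $M$ with the following property. In every dimension, some server achieves $\mathbb E\|\nabla f(\widehat\omega)\|\le\epsilon$ on every instance, using at most $M$ rounds in expectation. For $K=N$, define $M^*_{\rm det}$ in the same way with deterministic servers.

**Example 3.3 (`Upcycled-FedProx`).** If $\bar y$ is the average reply to $z$, the next broadcast is $\bar y+\frac{\mu}{\mu+\lambda}(\bar y-z)$, for a parameter $\lambda\ge0$. An odd and an even iteration together count as one round.

Our bounds use three quantities:
$$S=\frac{L\Delta}{\epsilon^2},\qquad H=B+\frac\zeta\epsilon,\qquad \theta=\frac{LH}{\mu}.$$
Gradient descent needs $O(S)$ steps, and $H$ measures heterogeneity at accuracy $\epsilon$. We call $\theta$ the *drift number*.

## 4 Proposed Method: `Probe-FL`

**Main idea.** By (1), broadcasting $\omega+\nabla F_i(\omega)/\mu$ makes client $i$ land exactly on $\omega$. The server does not know this point, but it can approach it iteratively. Put $r=L/\mu\le\frac12$ and
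$$\Phi_i(\omega,g)=g+(1-r^2)\,\mu\,\big(\omega-P_i(\omega+g/\mu)\big).$$

**Lemma 4.1.** The map $\Phi_i$ is $r$-Lipschitz in $g$ and $2L$-Lipschitz in $\omega$. Moreover, $\Phi_i(\omega,\nabla F_i(\omega))=\nabla F_i(\omega)$.

To evaluate $\Phi_i(\omega,g)$, the server broadcasts $\omega+g/\mu$ until client $i$ is active. We call this a *probe*. It takes $N/K$ rounds in expectation.

**Upcycling the correction.** Starting from a guess $g_i^0(\omega)$, define
$$g_i^k(\omega)=\Phi_i(\omega,g_i^{k-1}(\omega)),\qquad \delta_i^k=g_i^k-g_i^{k-1}.$$
Then $\nabla F_i=g_i^0+\sum_{k\ge1}\delta_i^k$. Later terms need more probes, but they are geometrically smaller, so they can be estimated from fewer clients.

The server keeps a table $c_1,\dots,c_N$ and uses one of two guesses. The *shared start* is $g_i^0(\omega)=\Phi_i(\omega,0)$, for which the same broadcast serves every client. The *stored start* is the constant function $g_i^0(\omega)=c_i$.

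> **Algorithm 1: `Probe-FL`**
>
> **Input:** a start, and $\nu=2^p$ for an integer $p\ge0$.
>
> Set $\nu_k=\nu/2^k$, $\eta=\epsilon/1000$, $J=\lceil L\Delta/\eta^2\rceil$, $\omega_0=0$, and all $c_i=0$. With the stored start, apply $c_i\leftarrow\Phi_i(0,c_i)$ to every client $\max\{0,\lceil\log_2(1000S/\nu)\rceil\}$ times.
>
> **For** $j=0,\dots,J-1$:
>
> 1. *Shared start:* broadcast $\omega_j$ for $\lceil N/K\rceil$ rounds, and set $c_i\leftarrow\Phi_i(\omega_j,0)$ for each client that replies. *Stored start:* if $j$ is a positive multiple of $\nu$, set $c_i\leftarrow\Phi_i(\omega_j,c_i)$ for every client.
> 2. Set $G_j^0=\mathbb E_ic_i$.
> 3. For $k=1,\dots,p$, use fresh independent uniform samples of clients as follows. If $\nu_k$ divides $j$, let $G_j^k$ be the mean of $\delta_i^k(\omega_j)$ over $k^4\nu_k^2$ samples. Otherwise, let $G_j^k$ be $G_{j-1}^k$ plus the mean of $\delta_i^k(\omega_j)-\delta_i^k(\omega_{j-1})$ over $k^4\nu_k$ samples.
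> 4. Set $G_j=\sum_{k=0}^pG_j^k$ and $\omega_{j+1}=\omega_j-\frac\eta L\,G_j/\|G_j\|$, with $0/0=0$.
>
> **Output** a uniformly random element of $\omega_0,\dots,\omega_{J-1}$.

**Discussion.** With $K=N$, $\nu=1$ and the shared start, the server moves along $\mathbb E_iP_i(\omega_j)-\omega_j$. This is the direction used by `Upcycled-FL`. The levels $k\ge1$ repair that direction when the drift is large.

## 5 Convergence Analysis

Let $C_0\ge512$ be the universal constant fixed in Appendix B.4.

**Assumption 5.1.** The accuracy satisfies $S\ge C_0(B^2+\zeta/\epsilon)$.

This holds for all sufficiently small $\epsilon$. We first bound the error of the gradient estimate.

**Lemma 5.2.** Let $D(\omega)^2=\mathbb E_i\|g_i^0(\omega)-\nabla F_i(\omega)\|^2$, for the guess in use at step $j$. Then
$$\mathbb E\|G_j-\nabla f(\omega_j)\|\le\mathbb E\|G_j^0-\mathbb E_ig_i^0(\omega_j)\|+\frac6\nu\,\mathbb ED(\omega_j)+21\eta .$$

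**Theorem 5.3 (Upper bounds).** Under Assumptions 3.1 and 5.1:

1. For every $\theta$ and $K$, $\ M^*=O\big(\frac NK\min\{1+\theta,\sqrt N\}\,S\big)$.
2. If $\theta\le1/100$, then $M^*=O((1+H^2/K)\,S)$.
3. If $K=N$, then $M^*_{\rm det}=O(NS)$. If also $\theta\le1/100$, then $M^*_{\rm det}=O(S)$.

Part 1 is the main guarantee. It has no error floor and no logarithmic factor. Part 2 is a routine minibatch bound, included for comparison with the lower bound.

## 6 Limits of Upcycling

A probe discards all replies but one, which looks wasteful. The next theorem shows that the waste cannot be avoided.

**Theorem 6.1 (Lower bounds).** Under Assumptions 3.1 and 5.1:

1. If $\theta\ge C_0$, then $M^*=\Omega\big(\frac NK\min\{\theta,\sqrt N\}\,S\big)$.
2. If $K=N$, then $M^*=\Omega(S)$ for every $\theta$.
3. If $K=N$ and $\theta\ge C_0$, then $M^*_{\rm det}=\Omega(NS)$.

In the hard instances, the next descent direction is visible only inside a tube. Each local loss contains a term that pushes its client in a different direction. These terms cancel in $f$, but they ensure that at most one local model lands in the tube.

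**Corollary 6.2.** Under the same assumptions, the optimal numbers of rounds are as follows.

| Server | Participation | Drift number | Rounds |
|---|---|---|---|
| randomized | any $K$ | $\theta\ge C_0$ | $\Theta\big(\frac NK\min\{\theta,\sqrt N\}S\big)$ |
| randomized | $K=N$ | any $\theta$ | $\Theta\big(\min\{1+\theta,\sqrt N\}S\big)$ |
| deterministic | $K=N$ | $\theta\le1/100$ | $\Theta(S)$ |
| deterministic | $K=N$ | $\theta\ge C_0$ | $\Theta(NS)$ |

Consider a growing population with $K$ fixed. For small $\theta$, the number of rounds stays bounded. For large $\theta$, it grows at least linearly in $N$ for every server. This includes servers with momentum, adaptive steps, or per-client memory.

The obstacle is the common broadcast. If $K=N$ and each client could receive its own model, the $N$ probes in each step of the stored start with $\nu=1$ would fit into one round. Then $O(S)$ rounds would suffice for every $\theta$.

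The obstacle also appears without nonconvexity. Assumption 5.1 is not needed for the next result.

**Theorem 6.3 (Strongly convex clients).** Restrict to instances with $B=1$ in which every $F_i$ is $L/3$-strongly convex. Put $\vartheta=L\zeta/(\mu\epsilon)$. If $\vartheta$ and $S$ exceed a universal constant, then every server needs $\Omega\big(\frac NK\min\{\vartheta^2,N\}\big)$ rounds. For $K=N$, $O(\vartheta^2+\log S)$ rounds suffice.

Gradient descent solves these instances in $O(\log S)$ rounds under full participation. With `FedProx` clients and $N\ge\vartheta^2$, the optimal dependence on accuracy is instead $\epsilon^{-2}$.

## 7 Conclusion

We determined what a data-free server can achieve with `FedProx` clients when drift is large or participation is full. The server can always remove drift, but in the worst case it must do so one client at a time. The results concern exact, noiseless local solutions, and the lower bounds use high dimension. We make no differential privacy claim. The optimal rate for $K<N$ with $\theta<C_0$ remains open, as does the corresponding question for clients that run local gradient descent.

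## Appendix A: Lemmas

This appendix constructs the hard instances before rescaling.

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In any dimension, put
$$\chi(w)=\psi(2-\|w\|),\qquad \pi(x)=\psi(11-\|x\|)\,x .$$
These maps and their first two derivatives are bounded in operator norm by universal constants. Also $\|\pi(x)\|\le11$, and $\pi(x)=x$ for $\|x\|\le10$.

Let $e_i\in\mathbb R^N$ be the $i$-th basis vector minus the mean of all basis vectors. Then $\sum_ie_i=0$, $\|e_i\|\le1$, and $\|e_i-e_{i'}\|=\sqrt2$ for $i\ne i'$.

Write $\omega=(x_1,\dots,x_T,w)\in(\mathbb R^m)^T\times\mathbb R^N$. The *data of block $t$* are vectors $v_t,u_{t,1},\dots,u_{t,N}\in\mathbb R^m$ of norm at most $1$. Define
$$a_t=\langle v_t,\pi(x_t)\rangle,\qquad \Gamma_t=\psi(3-a_t)\,\psi\Big(1-\sum_{s<t}(4-a_s)_+^3\Big).$$
For $0<\beta\le1$ and $h\ge1$, let
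$$\begin{aligned}F_i(\omega)={}&\beta\Big[A\|w\|^2+A'\sum_t(\|x_t\|-9)_+^2-A\sum_t(a_t-1)_+^2\Big]\\&-\chi(w)\sum_t\Gamma_t\,\langle u_{t,i},\pi(x_t)\rangle\\&+h^2\Lambda\,\langle e_i,\pi(w/h)\rangle .\end{aligned}\tag{2}$$
The universal constants $A,A'$ are chosen in Lemma A.2. The factor $\Lambda$ is the constant $0$, the constant $1$, or, provided $T\ge h^2$, the *switch*
$$\Lambda=\psi\Big(2-\frac2T\sum_t\psi(a_t-4)\Big).$$
The second line of (2) shows the next direction inside the tube $\|w\|<2$. The third line separates the clients. The switch turns this separation off at the end of the chain, as $B$-dissimilarity requires.

**Lemma A.1 (Regularity).** There is a constant $\ell\ge1$, depending only on $A,A'$, such that for all data:

1. $F_i$ is $\ell$-smooth, and $\|\nabla F_i-\nabla f\|\le\ell h$.
2. At every point, $\nabla_{x_t}F_i=\lambda x_t+\xi$ for some $\lambda\ge0$ and $\|\xi\|\le\ell$.
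3. If $\|w\|\le2$, then $\|\nabla_wF_i-h\Lambda e_i\|\le\ell$.

Call the data *consistent* if $\|v_t\|=1$ and $\mathbb E_iu_{t,i}=\beta v_t$ for every $t$.

**Lemma A.2 (Large gradients).** The constants $A,A',\ell$ can be chosen so that, for consistent data, $f(0)-\inf f\le\ell\beta T$ and
$$\|\nabla f(\omega)\|<\beta/2\quad\Longrightarrow\quad a_t>5\ \text{ for all }t .$$
With the switch, $\nabla F_i=\nabla f$ at every such point.

In the next lemma, proximal points use a parameter $\tilde\mu\ge4\ell$, and $h=4\tilde\mu$. A point $z=(z_1,\dots,z_T,z_w)$ *misses* block $s$ if $|\langle v_s,z_s\rangle|\le\|z_s\|/20$. Let $F_i^t$ be (2) with $v_s$ replaced by $0$ for all $s\ge t$. Let $\tilde F_i^t$ be $F_i^t$ with $u_{t,i}$ also replaced by $0$.

In both functions, $\Gamma_s=0$ for $s>t$. Hence $\tilde F_i^t$ depends only on the data of blocks before $t$, and $F_i^t$ depends only on those data and $u_{t,i}$.

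**Lemma A.3 (One client per broadcast).** Let $t\le T/2$.

1. If $z$ misses every block $s\ge t$, then $F_i$ and $F_i^t$ have the same proximal point at $z$, for every $i$.
2. Suppose $\Lambda$ is $1$ or the switch. For every $z$ there is an *exposed client*, determined by $z$ and the data of blocks before $t$, such that $F_i^t$ and $\tilde F_i^t$ have the same proximal point at $z$ for every other client $i$.

## Appendix B: Proofs

### B.1 Proofs of Lemmas 4.1 and 5.2

**Proof of Lemma 4.1.** The fixed-point claim follows from (1). For two broadcasts, put $a=z-z'$ and $b=P_i(z)-P_i(z')$. By (1), $\|a-b\|\le r\|b\|$. Therefore
$$\|a-(1-r^2)b\|^2-r^2\|a\|^2=(1-r^2)\big(\|a-b\|^2-r^2\|b\|^2\big)\le0 .$$
So $R(z)=z-(1-r^2)P_i(z)$ is $r$-Lipschitz. Both Lipschitz bounds follow from the identity $\Phi_i(\omega,g)=\mu R(\omega+g/\mu)-r^2\mu\omega$. ∎

**Proof of Lemma 5.2.** By Lemma 4.1 and induction, each $g_i^k$ is $4L$-Lipschitz and
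$$\|g_i^k-\nabla F_i\|\le2^{-k}\|g_i^0-\nabla F_i\|.$$
Thus $\delta_i^k$ is $8L$-Lipschitz, and $(\mathbb E_i\|\delta_i^k\|^2)^{1/2}\le3\cdot2^{-k}D$. Also, $D$ is $3L$-Lipschitz.

Fix $k$, and let $j'\le j$ be the last multiple of $\nu_k$. The function $g_i^0$ does not change from step $j'$ to step $j$, because $\nu_k$ divides $\nu$. The sampling error at step $j'$ has expected norm at most
$$\frac{3\cdot2^{-k}\,\mathbb ED(\omega_{j'})}{k^2\nu_k}=\frac{3\,\mathbb ED(\omega_{j'})}{k^2\nu}.$$
The later errors are fewer than $\nu_k$ martingale differences, each with second moment at most $64\eta^2/(k^4\nu_k)$. Their sum has expected norm at most $8\eta/k^2$.

Since $j-j'\le\nu/2$, we have $D(\omega_{j'})\le D(\omega_j)+1.5\nu\eta$. Hence
$$\mathbb E\|G_j^k-\mathbb E_i\delta_i^k(\omega_j)\|\le\big(3\,\mathbb ED(\omega_j)/\nu+12.5\eta\big)/k^2 .$$
Sum over $k$, using $\sum_kk^{-2}\le5/3$. Then add the error of $G_j^0$ and the truncation error $\|\mathbb E_ig_i^p-\nabla f\|\le D/\nu$. ∎

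### B.2 Proof of Theorem 5.3

We use the following consequences of the assumptions:
$$\sigma(\omega)\le H(\|\nabla f(\omega)\|+\epsilon),\qquad \sigma(0)\le B\sqrt{2L\Delta}+\zeta\le S\epsilon. \tag{3}$$

**Descent.** Put $E_j=\|G_j-\nabla f(\omega_j)\|$. Smoothness gives
$$f(\omega_{j+1})\le f(\omega_j)-\frac\eta L\big(\|\nabla f(\omega_j)\|-2E_j\big)+\frac{\eta^2}{2L}.$$
Let $\operatorname{av}$ denote the expected average over $j<J$. Summing gives $\operatorname{av}\|\nabla f(\omega_j)\|\le2\operatorname{av}E_j+1.5\eta$. It is therefore enough to prove
$$\operatorname{av}E_j\le\tfrac14\operatorname{av}\|\nabla f(\omega_j)\|+\epsilon/8, \tag{4}$$
which implies $\operatorname{av}\|\nabla f(\omega_j)\|\le0.51\epsilon$.

**Shared start.** Let $\nu\ge1$ be the least power of two with $\nu\ge100\theta$. By Lemma 4.1 and (3), $D\le r\sigma\le\theta(\|\nabla f\|+\epsilon)$.

In each step, a given client fails to reply in line 1 with probability at most $1/e$, independently of other steps. Let $X$ count its consecutive failures up to and including step $j$. Then $\mathbb EX<1$ and
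$$\|c_i-g_i^0(\omega_j)\|\le2\eta X+\mathbf 1\{X=j+1\}\,\|g_i^0(0)\| .$$
Since $\mathbb E_i\|g_i^0(0)\|\le1.5\sigma(0)$, the average error of $G_j^0$ is at most $2\eta+1.5S\epsilon/J\le3\eta$. Lemma 5.2 gives
$$\operatorname{av}E_j\le0.06\big(\operatorname{av}\|\nabla f(\omega_j)\|+\epsilon\big)+24\eta,$$
which implies (4).

**Stored start.** Let $\nu$ be any power of two. By (3), the initialization ensures $D(\omega_0)\le\nu\eta$. Over $\nu$ steps, $D$ grows by at most $\nu\eta$, and each table update at least halves it. Thus $D(\omega_j)\le2\nu\eta$ always. The term $G_j^0$ is exact, so $\mathbb EE_j\le33\eta$, and (4) holds. The table takes $O(NJ/\nu)$ probes, including initialization, because $\max\{0,\lceil\log_2x\rceil\}\le x$.

**Part 1.** Use the shared start if $\theta\le\sqrt N$. Otherwise, use the stored start with $\sqrt N\le\nu<2\sqrt N$. In both cases $\nu\le J$, by Assumption 5.1.

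Level $k$ evaluates $\delta_i^k$ at most $4Jk^4\nu_k$ times, with at most $k+1$ probes each. Since $\sum_kk^52^{-k}<\infty$, there are $O(\nu J)$ probes in total. Including line 1, the expected number of rounds is $O(\nu JN/K)$.

**Part 2.** Keep the update in line 4. Let $G_j$ be the mean of $\Phi_i(\omega_j,0)$ over all replies to $\lceil10^4H^2/K\rceil$ broadcasts of $\omega_j$. Conditionally on $\omega_j$, its bias is at most $\theta(\|\nabla f\|+\epsilon)$. Its root-mean-square sampling error is at most $1.5\sigma/(100H)$. Now (3) implies (4).

**Part 3.** Take $\nu=1$. Use the stored start in general, and the shared start if $\theta\le1/100$. The iterates are then deterministic, and the costs are $O(NS)$ and $O(S)$ respectively. At every step, $E_j\le D(\omega_j)\le0.01(\|\nabla f(\omega_j)\|+\epsilon)$. Some iterate has gradient norm at most $0.51\epsilon$, so the iterate with the smallest $\|G_j\|$ has gradient norm at most $\epsilon$. Output that iterate. ∎

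### B.3 Proofs of Lemmas A.1–A.3

**Proof of Lemma A.1.** The first line of (2) is the same for all clients. It is separable across blocks, and each piece has an $O(1)$-Lipschitz gradient. The gradient of $(\|x_t\|-9)_+^2$ is a nonnegative multiple of $x_t$. The gradient of $(a_t-1)_+^2$ is bounded.

For the second line, $\Gamma_t$ and its first two derivatives vanish outside the set
$$\{a_t<3\text{ and }a_s>3\text{ for all }s<t\}.$$
These sets are disjoint, so it suffices to bound one summand. We may assume $\sum_{s<t}(4-a_s)_+^3\le1$. This sum then has squared gradient norm $O\big(\sum_{s<t}(4-a_s)_+^4\big)=O(1)$ and a bounded block-diagonal Hessian. So the second line has bounded gradient and Hessian.

For the third line, $h^2\langle e_i,\pi(w/h)\rangle$ has value $O(h^2)$, gradient $O(h)$ and Hessian $O(1)$. Its gradient is exactly $he_i$ when $\|w\|\le2$. The switch has gradient $O(1/T)$ in each block, total gradient $O(T^{-1/2})$, and Hessian $O(1/T)$. Since $T\ge h^2$ whenever the switch is used, the third line has Hessian $O(1)$, gradient $O(h)$, and gradient $O(1)$ in each block $x_t$. All three claims follow. ∎

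**Proof of Lemma A.2.** Averaging (2) gives
$$f/\beta=A\|w\|^2+A'\sum_t(\|x_t\|-9)_+^2-A\sum_t(a_t-1)_+^2-Q,\qquad Q=\chi(w)\sum_t\Gamma_ta_t .$$
Thus $f(0)=0$ and $f\ge-\beta(100AT+11)$. This gives the gap bound after enlarging $\ell$.

Regard $Q$ as a function of $(a,w)$, with all $|a_t|\le11$. As in the previous proof, $|\partial_{a_t}Q|$ and $\|\nabla_wQ\|$ are at most a universal constant $q_0$. Choose $A=q_0+1$ and $A'=21A\sup\|D\pi\|+1$.

Suppose $\|\nabla f\|<\beta/2$. The $w$-component gives $2A\|w\|\le q_0+\frac12$, so $\chi(w)=1$. Put
$$\kappa_t=2A(a_t-1)_++\partial_{a_t}Q,$$
so that $|\kappa_t|\le21A$. By the choice of $A'$, the $x_t$-component forces $\|x_t\|<10$. Hence $a_t=\langle v_t,x_t\rangle$ and
$$\nabla_{x_t}f/\beta=\lambda x_t-\kappa_tv_t,$$
where $\lambda\ge0$, and $\lambda=0$ unless $\|x_t\|>9$.

No block can have both $a_t\le5$ and $\kappa_t\ge1$. If $\lambda=0$, the last vector would have norm at least $1$. If $\lambda>0$, the cosine between $x_t$ and $v_t$ would be at most $5/9$, so the norm would be at least $\sqrt{1-25/81}>1/2$.

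If $2\le a_t\le5$, then $\kappa_t\ge2A-q_0\ge1$, which is excluded. So every $a_t$ is below $2$ or above $5$. If $t$ were the first index with $a_t<2$, then locally $Q=\chi(w)a_t$, and again $\kappa_t\ge1$. Therefore all $a_t>5$. Near such a point, every $\Gamma_t$ and the switch vanish, so $F_i=f$. ∎

**Proof of Lemma A.3.** All the functions involved are $\ell$-smooth by Lemma A.1. Their proximal points are therefore characterized by (1), with $\tilde\mu$ in place of $\mu$.

*Part 1.* Let $y$ be the proximal point of $F_i$ at $z$, and let $s\ge t$. By Lemma A.1(2), $z_s=\gamma y_s+\xi$ with $\gamma\ge1$ and $\|\xi\|\le1/4$. Since $z$ misses block $s$,
$$\gamma|\langle v_s,y_s\rangle|\le\frac{\gamma\|y_s\|+1/4}{20}+\frac14 .$$
Consequently $|a_s(y)|\le\frac{11}{20}+\frac{21}{80}<1$. On the open set where $a_s<1$ for all $s\ge t$, we have $F_i=F_i^t$. So $y$ also satisfies (1) for $F_i^t$.

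*Part 2.* In $\tilde F_i^t$, fewer than $T/2$ of the $a_s$ can be nonzero, so $\Lambda=1$. Suppose the proximal points of $\tilde F_i^t$ and $\tilde F_{i'}^t$ both have $\|w\|<2$, with $i\ne i'$. Subtracting the $w$-components of (1) and using Lemma A.1(3) gives
$$\sqrt2\,h\le4\tilde\mu+2\ell\le4.5\tilde\mu .$$
This contradicts $h=4\tilde\mu$.

Call the unique client with $\|w\|<2$ exposed, or client 1 if there is none. Both $\chi$ and $\nabla\chi$ vanish at every other client's proximal point. That point therefore also satisfies (1) for $F_i^t$. ∎

### B.4 Proof of Theorem 6.1

**Rescaling.** Set
$$C_0=512\ell^2,\qquad \tilde\mu=\frac{2\ell\mu}{L},\qquad h=4\tilde\mu,\qquad \tau=\frac{16\ell\epsilon}{L\beta},\qquad T=\Big\lfloor\frac{\beta S}{128\ell^2}\Big\rfloor .$$
For consistent data, give client $i$ the loss $\widehat F_i(\omega)=\frac{L\tau^2}{2\ell}F_i(\omega/\tau)$, and let $\widehat f=\mathbb E_i\widehat F_i$. These losses are $L$-smooth, and the initial gap is at most $\Delta$. Their $\mu$-proximal maps are rescalings of the $\tilde\mu$-proximal maps of the $F_i$.

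Gradients are multiplied by $8\epsilon/\beta$. A point that misses block $T$ has $a_T\le11/20$, so Lemma A.2 gives
$$\|\nabla\widehat f\|\ge4\epsilon\quad\text{at every point that misses block }T. \tag{5}$$

**Dissimilarity.** In parts 1 and 3, we will have $\beta\theta\ge C_0/2$. This gives $1\le h\le\beta H/(32\ell)$. Assumption 5.1 then gives $T\ge\max\{4,\beta B^2\}$. For every permitted choice of $\Lambda$, Lemma A.1(1) gives
$$\|\nabla\widehat F_i-\nabla\widehat f\|\le8\epsilon\ell h/\beta\le H\epsilon/4 .$$

- If $\zeta/\epsilon\ge B$, take $\Lambda=1$. Then $H\epsilon/4\le\zeta$, so $\sigma^2\le\|\nabla\widehat f\|^2+\zeta^2$.
- If $\zeta/\epsilon<B$, take the switch. This is permitted because $h^2\le\beta^2B^2\le T$. The client gradients agree wherever $\|\nabla\widehat f\|<4\epsilon$. Elsewhere, they deviate from their mean by at most $B\epsilon/2\le B\|\nabla\widehat f\|/8$. Since $B\ge H/2\ge\theta\ge2$, we obtain $\sigma^2\le(1+B^2/64)\|\nabla\widehat f\|^2\le B^2\|\nabla\widehat f\|^2$.

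Assumption 3.1 thus holds in both cases. From now on we use unscaled coordinates and write $T'=\lfloor T/2\rfloor$.

**Part 1.** Let $n=\min\{N,\lfloor(\theta/C_0)^2\rfloor\}$. Form $n$ disjoint groups of $\lfloor N/n\rfloor$ clients. Let $m$ be a large multiple of $n$, and split the coordinates of $\mathbb R^m$ into $n$ equal strips.

Draw all entries of all $v_t$ independently and uniformly from $\{\pm m^{-1/2}\}$. For a client in group $l$, let $u_{t,i}$ equal $\sqrt n\,v_t$ on strip $l$ and zero elsewhere. Ungrouped clients receive $u_{t,i}=0$. These data are consistent, with
$$\beta=\frac{\lfloor N/n\rfloor\sqrt n}{N}\in\Big[\frac1{2\sqrt n},\frac1{\sqrt n}\Big].$$
In particular, $\beta\theta\ge C_0/2$.

Put $q=\lceil n/1600\rceil$ and $M=\lfloor qT'N/(4K)\rfloor$. Fix a server with accuracy $\epsilon$. We compare its real run with an *ideal run* that uses the same server randomness and active sets.

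The ideal run has phases $t=1,\dots,T'$. In phase $t$, clients answer with the proximal points of $F_i^t$. A round is *useful* if its exposed client is active, and a phase ends after $q$ useful rounds. We follow the run for at most $M$ rounds and stop if phase $T'$ ends. If the server halts, we treat its output as a last, unanswered broadcast.

Each round is useful with conditional probability $K/N$. By Markov's inequality, phase $T'$ ends with probability at most $MK/(NqT')\le1/4$.

Reveal the random data gradually. After a useful round in phase $t$, reveal the strip of $v_t$ held by the exposed client, if any. At the end of the phase, reveal all of $v_t$. By Lemma A.3(2), the revealed data, active sets and server randomness determine the ideal run so far. The unrevealed signs therefore remain independent and uniform.

Consider a broadcast $z$ in phase $t$ and a block $s\ge t$. At most $q-1\le n/1600$ strips of $v_s$ have been revealed. By Cauchy–Schwarz, they contribute at most $\|z_s\|/40$ to $|\langle v_s,z_s\rangle|$. By Hoeffding's inequality, the other strips contribute more than $\|z_s\|/40$ with probability at most $2e^{-m/3200}$. Choose $m$ so that $2(M+1)Te^{-m/3200}\le1/8$.

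With probability at least $5/8$, phase $T'$ does not end, and every broadcast in each phase $t$ misses all blocks $s\ge t$. On this event, Lemma A.3(1) and induction show that the real and ideal runs agree. If the server also halts within $M$ rounds, its output misses block $T$. By (5),
$$\epsilon\ge4\epsilon\Big(\frac58-\Pr[\text{more than }M\text{ rounds are used}]\Big).$$
The probability on the right is thus at least $3/8$. So on some instance, the expected number of rounds is at least
$$\frac38(M+1)\ge\frac{3qT'N}{32K}=\Omega\Big(\frac NK\,n\beta S\Big)=\Omega\Big(\frac NK\sqrt n\,S\Big).$$

**Part 2.** Repeat the argument with $n=q=\beta=1$ and $\Lambda=0$. The clients are identical, so dissimilarity holds, and $T\ge4$ by Assumption 5.1. Let each phase consist of one round. Replies in phase $t$ depend only on blocks up to $t$, so Lemma A.3(2) is not needed. We obtain $\Omega(T)=\Omega(S)$ rounds.

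**Part 3.** Let $q=\lfloor N/2\rfloor$, $\beta=\lceil N/2\rceil/N\ge\frac12$, and $m=qT'+2$. We build the data while running the deterministic server for at most $T'$ phases of $q$ rounds each.

In phase $t$, answer with the proximal points of $\tilde F_i^t$. At the end of the phase, choose a unit vector $v_t$ orthogonal to the $t$-th components of all broadcasts so far. At least $\lceil N/2\rceil$ clients were never exposed in this phase. Set $u_{t,i}=v_t$ for exactly $\lceil N/2\rceil$ of them, and $u_{t,i}=0$ for all other clients. When the run stops, complete the remaining blocks in the same way, counting any output as a broadcast.

The data are consistent. Each broadcast in phase $t$ misses all blocks $s\ge t$, and its exposed client has $F_i^t=\tilde F_i^t$. By Lemma A.3, all answers were correct for the completed instance. An output produced within $qT'$ rounds misses block $T$, and so fails by (5). Therefore $M^*_{\rm det}\ge qT'=\Omega(NS)$. ∎

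### B.5 Proof of Theorem 6.3

**Lower bound.** Use a single block of random data $v,u_1,\dots,u_N$ from B.4, with $n$ chosen below. Let $A_1\ge1$ be a universal bound on the gradient and Hessian norms of $\chi(w)\langle u,\pi(x)\rangle$ for $\|u\|\le1$. Put $\tilde\mu=3A_1\mu/L$ and $h=4\tilde\mu$, and define
$$F_i(x,w)=A_1(\|x\|^2+\|w\|^2)-\chi(w)\langle u_i,\pi(x)\rangle+h\langle e_i,w\rangle .$$
The eigenvalues of the Hessian lie in $[A_1,3A_1]$.

If $u_i$ is replaced by $0$, the proximal point at $z$ has $w=(\tilde\mu z_w-he_i)/(\tilde\mu+2A_1)$. For different clients, these vectors are at least $3\sqrt2>4$ apart. So at most one has norm below $2$. As in Lemma A.3(2), only the reply of one exposed client can depend on the data.

The minimizer of $f$ is $(\beta v/(2A_1),0)$, and the initial gap is $\beta^2/(4A_1)$. By strong convexity, at any point that misses the block,
$$\|\nabla f\|\ge A_1\Big\|x-\frac{\beta v}{2A_1}\Big\|\ge\frac\beta4 .$$

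Rescale to $\frac{L\tau^2}{3A_1}F_i(\cdot/\tau)$, with $\tau=48A_1\epsilon/(L\beta)$. The losses become $L$-smooth and $L/3$-strongly convex. The gap becomes $192\epsilon^2/L\le\Delta$, and points that miss the block have gradient norm at least $4\epsilon$. Client gradients deviate from their mean by at most
$$(h+2A_1)\,\frac{16\epsilon}{\beta}\le416A_1\sqrt n\,\frac{\mu\epsilon}{L}.$$
This is at most $\zeta$ for $n=\min\{N,\lfloor(\vartheta/(416A_1))^2\rfloor\}$. The argument for part 1 of Theorem 6.1, with a single phase, gives $\Omega(nN/K)$ rounds.

**Upper bound.** Run $\omega\leftarrow\omega-G/L$ for $O(\log S)$ steps, starting from $0$. With exact gradients, each step would contract the distance $R$ to the minimizer by a factor $2/3$. Initially $R\le\sqrt{6S}\,\epsilon/L$.

When $l$ steps remain after the current one, let $\nu$ be the least power of two with $\nu\ge300(1+0.9^l\vartheta)$. Compute $G$ at the current point as in step $j=0$ of Algorithm 1, with the shared start. This takes $O(\nu^2)$ rounds.

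By the proof of Lemma 5.2, the conditional expected error of $G$ is at most $6D/\nu$. Here $D\le r(\|\nabla f\|+\zeta)\le LR/2+\vartheta\epsilon$. Thus
$$\mathbb ER_{\rm next}\le0.7\,\mathbb ER+0.02\cdot0.9^{-l}\,\epsilon/L .$$
The additive terms contribute at most $0.02\sum_{l\ge0}(7/9)^l\,\epsilon/L=0.09\epsilon/L$ to the final distance. After $O(\log S)$ steps, $\mathbb E\|\nabla f\|\le L\,\mathbb ER\le\epsilon$. The total cost is $\sum_lO(1+0.81^l\vartheta^2)=O(\log S+\vartheta^2)$ rounds. ∎
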